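# THE NUMBER OF MINIMIZATIONS NEEDED TO FIND AN EXACT AUXILIARY FUNCTION FOR A LINEAR PROGRAM

Claude

*Autonomous unpublished manuscript*

The auxiliary function $(f(x)-\eta)_+^\beta+\|g(x)_+\|_1$, $\beta>1$, is exact when $\eta$ is a sufficiently good lower estimate of the optimal value. We determine how many minimizations of this function are needed to find an exact parameter for a linear program with $m$ inequalities and real coefficients. One lower estimate is known at the start, and the problem is observed only through the minimizers, their objective values and their constraint violations. In the worst case, order $m^3$ minimizations are necessary and sufficient. If at most $k$ estimates may exceed the optimal value, this number is multiplied by $2^{\Theta(\min\{m,\,m^3/(k+1)\})}$. The lower bound also holds for randomized rules; the upper bound counts minimizations only. We also show that the LP-Newton method can require exponentially many projections.

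*Keywords:* Linear programming; Exact auxiliary function; Method of centers; LP-Newton method; Extended formulation; Lower bound

## 1 INTRODUCTION

Let us consider the linear program

$$P(f,g):\quad f(x)\to\min\quad\text{subject to}\quad x\in\mathbb R^n,\quad g(x)\le0,$$

where $f(x)=\langle a,x\rangle$, and $g(x)=Ax-b$ has at most $m$ components. Suppose that it has optimal value $\rho$ and a non-empty solution set $X_*$. Fix $\beta>1$ and put

$$M(x,\eta)=(f(x)-\eta)_+^\beta+\psi(g(x)),\qquad \psi(v)=\|v_+\|_1. \tag{1}$$

A parameter $\eta$ is called *exact* if the set of unconstrained minimizers of $M(\cdot,\eta)$ is $X_*$.

Exact auxiliary functions were introduced by Yu.G. Evtushenko and V.G. Zhadan [4] and developed further by Evtushenko, A.M. Rubinov and Zhadan [3]. By [3, Example 4.2], if $\omega_*\ne0$ is a vector of Lagrange multipliers, then every $\eta$ satisfying

$$\rho-(\beta\|\omega_*\|_\infty)^{1/(1-\beta)}<\eta\le\rho \tag{2}$$

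is exact. With such a parameter one minimization solves the problem [3, Remark 4.1]. However, the position of the interval (2) depends on the unknown $\rho$. We ask how many minimizations it takes to find an exact parameter.

The classical approach is D. Morrison's method of external centers [16], which raises a lower estimate after each minimization. A faster update is the tangent rule (see [12]). The LP-Newton method of S. Fujishige, T. Hayashi, K. Yamashita and U. Zimmermann [5] uses this update and was motivated by the search for a strongly polynomial algorithm. It is finite for real data. For variants of it, bounds on the number of steps which are polynomial in the length of rational data were obtained in [11, 14].

Parametric linear programs and regularization paths can have exponentially many breakpoints [17, 6]. This does not answer our question, since one update may pass many breakpoints.

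We give bounds which depend only on the number of constraints and cover all rules for choosing $\eta$. A rule starts from a known lower estimate. After each minimization it receives $x$, $f(x)$ and $g(x)_+$ for some minimizer $x$, and it has no other access to the problem. Let $N(m,k)$ be the least worst-case number of minimizations when at most $k$ parameters may exceed $\rho$. We prove that

$$C_1m^3\,2^{C_1\chi}\le N(m,k)\le C_2m^3\,2^{C_2\chi},\qquad \chi=\min\Big\{m,\frac{m^3}{k+1}\Big\}, \tag{3}$$

with absolute constants $C_1,C_2>0$. Thus rules which keep a lower estimate need exponentially many steps, and allowing $m^2$ overestimates does not change this. Without a restriction on overestimates the answer is of order $m^3$, however ill-conditioned the problem is. The rule attaining the upper bound is not computationally efficient between minimizations.

We also show that the LP-Newton method can take $\Omega(2^{n/2})$ steps on a problem with $n$ variables. To our knowledge, neither this bound nor (3) was known. The coefficients in our examples have exponentially many digits, so there is no conflict with [11, 14].

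Several tools are borrowed. Proposition 3.1 is an instance of the reflection construction of [2, 10]. Linear programs with exponentially many scales were used against interior point methods in [1]. Proposition 3.2 adapts a way of sharing inequalities between arcs of a polygon from [18, 13]. The upper bound uses a weighted form of the halving argument [15]; a related use of halving for exponentially large families of polynomials appears in [7].

Section 2 describes exact parameters and defines search rules. Section 3 supplies two small systems of inequalities. The two halves of (3) are proved in Sections 4 and 5. Section 6 treats the tangent rule.

## 2 EXACT PARAMETERS AND SEARCH RULES

Let $\mathcal L_m$ be the class of solvable problems $P(f,g)$ with at most $m$ constraints, any number of variables, and $\rho>0$. Thus zero is the initial lower estimate, and $a\neq0$. Any other strict lower estimate can be moved to zero by a translation of $x$.

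For a problem in $\mathcal L_m$ define the *value function*

$$w(\theta)=\min\{\psi(g(x)):f(x)\le\theta\}.$$

By linear programming duality,

$$w(\theta)=\max\{-\langle b,\omega\rangle-\sigma\theta:\ A^T\omega+\sigma a=0,\ 0\le\omega\le\mathbf 1,\ \sigma\ge0\}. \tag{4}$$

The function $w$ is finite, convex, piecewise linear and nonincreasing. It is positive exactly on $(-\infty,\rho)$, and hence strictly decreasing there.

**Proposition 2.1.** *If $\eta\ge\rho$, the minimizers of $M(\cdot,\eta)$ are the feasible points with $f(x)\le\eta$. If $\eta<\rho$, there is a number $\theta(\eta)\in(\eta,\rho]$ such that every minimizer satisfies $f(x)=\theta(\eta)$ and $\psi(g(x))=w(\theta(\eta))$. It is characterized by*

$$-\beta(\theta(\eta)-\eta)^{\beta-1}\in\partial w(\theta(\eta)). \tag{5}$$

*In this case $\eta$ is exact if and only if $\theta(\eta)=\rho$.*

*Proof.* The first assertion holds because the minimum is zero. Let $\eta<\rho$. The convex function $(\theta-\eta)_+^\beta+w(\theta)$ has a negative right derivative at $\eta$, is strictly convex on $[\eta,\infty)$, and increases on $[\rho,\infty)$. It therefore has a unique minimizer $\theta(\eta)\in(\eta,\rho]$, characterized by (5). Its minimum equals that of $M(\cdot,\eta)$. The remaining assertions follow from $\psi(g(x))\ge w(f(x))$. $\square$

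**Remark 2.1.** Let $-\sigma_*$ be the left derivative of $w$ at $\rho$. By (4), $1/\sigma_*$ is the least value of $\|\omega_*\|_\infty$ over all Lagrange multipliers. By (5), a parameter $\eta\le\rho$ is exact if and only if $\beta(\rho-\eta)^{\beta-1}\le\sigma_*$. For the best multiplier, the interval (2) therefore contains all exact lower estimates except its left endpoint.

**Definition 2.1.** A *search rule* chooses parameters $\eta_1,\eta_2,\dots$. After choosing $\eta_j$ it receives the *answer* $(x_j,f(x_j),g(x_j)_+)$, where $x_j$ is some minimizer of $M(\cdot,\eta_j)$. Each parameter may be an arbitrary function of $m$, $\beta$ and the previous answers. The search succeeds at the first exact parameter. A parameter $\eta_j>\rho$ is an *overestimate*.

For integers $m\ge1$ and $k\ge0$, let $N(m,k)$ be the least $N$ such that some rule succeeds within $N$ steps and with at most $k$ overestimates, for every problem in $\mathcal L_m$ and every choice of the returned minimizers.

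## 3 TWO SYSTEMS OF LINEAR INEQUALITIES

Our examples combine a polygon with exponentially many scales and a polygon with many freely chosen slopes. In this section we describe both by few inequalities in additional variables.

Let $K_r\subset\mathbb R^3$, with coordinates $(u,y,v)$, be the convex cone generated by the vectors

$$(p,1,1/p),\qquad p=2^{-j},\quad j=0,1,\dots,2^r.$$

**Proposition 3.1.** *The cone $K_r$ is a linear image of a cone in $\mathbb R^{r+2}$ defined by $2r+2$ inequalities. Two of these are $\lambda_1\ge0$ and $\lambda_2\ge0$, where $\lambda_1,\lambda_2$ are coordinates and $y=\lambda_1+\lambda_2$.*

*Proof.* For $r=0$ take $\lambda_1(1,1,1)+\lambda_2(1/2,1,2)$. To pass from $r$ to $r+1$, put $\alpha=2^{-2^r}$ and $\ell(u,y,v)=u-\alpha^2v$. The form $\ell$ is nonnegative on $K_r$. The linear map

$$\xi\mapsto\xi+\ell(\xi)(-1,0,\alpha^{-2})$$

sends the generator with parameter $p$ to the generator with parameter $\alpha^2/p$. The set

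$$\{\xi+\tau(-1,0,\alpha^{-2}):\ \xi\in K_r,\ 0\le\tau\le\ell(\xi)\}$$

is a convex cone containing $K_r$ and its image. Each of its points lies between a point of $K_r$ and the image of that point. Hence it equals $K_{r+1}$. We have added one variable and two inequalities without changing $y$. $\square$

Let $\Pi$ be the continuous piecewise linear function which interpolates $p^2$ at $0,2^{-2^r},\dots,1/2,1$, vanishes for $p\le0$, and equals $2p-1$ for $p\ge1$. It is convex, with slopes in $[0,2]$. Between consecutive positive nodes $\alpha$ and $2\alpha$ we have

$$\Pi(p)=3\alpha p-2\alpha^2\le\tfrac98p^2. \tag{6}$$

For $z>0$, the pairs $(y,u)$ with $(u,y,v)\in K_r$ for some $v\le z$ form the convex hull of the origin and the points $z(2^{-j},4^{-j})$. Consequently, for every real $y_0$,

$$\min\{u+2t:\ (u,y,v)\in K_r,\ v\le z,\ t\ge0,\ y+t\ge y_0\}=z\,\Pi(y_0/z). \tag{7}$$

We turn to the second polygon. Let $s\ge3$ and $S=s^2$, and let $\pi_1,\dots,\pi_S$ be positive numbers with $\pi_{i+1}\le\pi_i/2$. Put

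$$z_i=2^{-i},\qquad \varepsilon_i=\pi_iz_{i+1},\qquad h_1=1,\qquad h_{i+1}=h_i-\varepsilon_i.$$

The points $V_i=(z_i,h_i)$, $1\le i\le S+1$, are the vertices of the graph of a convex increasing function $F$ on $[z_{S+1},z_1]$. Its $i$-th edge $V_iV_{i+1}$ has slope $\pi_i$ and lies on the line $E_i=0$, where

$$E_i(z,h)=h-h_i-\pi_i(z-z_i).$$

Divide the indices $1,\dots,S$ into $s$ consecutive blocks of length $s$. The first and last index of a block are called *outer*, and the others *inner*. Let $Q_l$ be the convex hull of the edges in the $l$-th block.

**Proposition 3.2.** *There is a system of $4s$ linear inequalities in variables $\xi_l=(z^l,h^l,\mu^l)$, $1\le l\le s$, with the following properties.*

(a) *For every solution, $z=\sum_l z^l$ and $h=\sum_l h^l$ satisfy $z_{S+1}\le z\le z_1$ and $h\ge F(z)$.*

(b) *If $(z,h)\in Q_l$, then $\xi_l=(z,h,1)$, with all other variables zero, is a solution.*

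*Proof.* 1. Let $\Delta_l\supset Q_l$ be the triangle bounded by the lines of the two outer edges of block $l$ and by the chord joining the ends of this block. By convexity of $F$, each $E_i$ with an outer index is nonnegative on all the triangles.

Let $j$ be an inner index of block $l<s$. Put $j'=j+s$ and $\nu=ls+1$, so that $V_\nu$ is the common vertex of blocks $l$ and $l+1$. Then $j\le\nu-2$ and $j'\ge\nu+1$. We have

$$\alpha:=E_j(V_\nu)=\sum_{i=j+1}^{\nu-1}(\pi_j-\pi_i)z_{i+1}\ge\pi_\nu z_\nu,$$

$$\alpha':=E_{j'}(V_\nu)=\sum_{i=\nu}^{j'-1}(\pi_i-\pi_{j'})z_{i+1}\in[\pi_{j'}z_{\nu+1},\ \pi_\nu z_\nu].$$

In particular, $\alpha\ge\alpha'>0$. We also have the identities

$$E_j=\alpha+E_\nu-(\pi_j-\pi_\nu)(z-z_\nu),\qquad E_{j'}=\alpha'+E_\nu+(\pi_\nu-\pi_{j'})(z-z_\nu).$$

On $\Delta_1,\dots,\Delta_l$ we have $z\ge z_\nu$ and $E_\nu\ge0$, so

$$E_j/\alpha\le1+E_\nu/\alpha\le1+E_\nu/\alpha'\le E_{j'}/\alpha'. \tag{8}$$

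On $\Delta_{l+1},\dots,\Delta_s$ we claim that

$$E_j/\alpha\ge1\ge E_{j'}/\alpha'. \tag{9}$$

The left inequality follows from $z\le z_\nu$ and $E_\nu\ge0$. For the right one, the values $E_{j'}(V_i)$ are nonincreasing for $\nu\le i\le j'+1$. For larger $i$ they are at most $\pi_{j'}z_{j'+1}\le\alpha'$. Each triangle lies below its chord, and (9) follows.

2. Fix an inner position in the blocks, and let $j_1,\dots,j_s$ be the indices in this position. Choose positive multiples $G_l$ of $E_{j_l}$ successively so that $G_l(V_{ls+1})=G_{l+1}(V_{ls+1})$. Chaining (8) and (9) gives

$$G_{l'}\ge G_l\quad\text{on }\Delta_l\qquad\text{for all }l,l'. \tag{10}$$

Let $\widehat G_l$ be the linear form on $\mathbb R^3$ with $\widehat G_l(z,h,1)=G_l(z,h)$. The required system is

$$\xi_l\in\operatorname{cone}(\Delta_l\times\{1\})\quad(1\le l\le s),\qquad \sum_l\mu^l=1,\qquad \sum_l\widehat G_l(\xi_l)\ge0,$$

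with one inequality of the last kind for each inner position. It has $3s+2+(s-2)=4s$ inequalities, and (b) is immediate.

For any solution, $(z,h)$ is a convex combination of points of the triangles. This gives the range of $z$ and the inequalities $E_i(z,h)\ge0$ for outer $i$. For inner indices, (10) gives

$$G_{l'}(z,h)=\sum_l\widehat G_{l'}(\xi_l)\ge\sum_l\widehat G_l(\xi_l)\ge0.$$

Thus all $E_i(z,h)$ are nonnegative, which proves (a). $\square$

## 4 THE LOWER BOUND

We now construct problems which hide order $m^2$ integers, each having order $m$ binary digits. A rule will have to find these integers one after another by comparisons.

Take $s\ge3$ and $r$ such that $T=\lfloor2^r/(4S)\rfloor\ge16$. Consider all vectors $J=(J_1,\dots,J_S)$ with $J_i\in\{1,\dots,T\}$ for inner $i$ and $J_i=1$ for outer $i$. In the construction of Section 3 put

$$\pi_i=16^{-(i-1)T-J_i}.$$

Then

$$2^{-2^r}\le\pi_i\le\tfrac1{16},\qquad \pi_{i+1}\le\pi_i/16,\qquad \varepsilon_{i+1}\le\varepsilon_i/32.$$

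All $\varepsilon_i$ are at least $\varepsilon:=16^{-ST}2^{-S-1}$. Put $\gamma=\beta\varepsilon^{\beta-1}/2$. The numbers $\varepsilon$ and $\gamma$ do not depend on $J$.

Let $x$ consist of the variables of Propositions 3.1 and 3.2 and two further variables $x_0,t$. Write $G(x)\le0$ for the two systems of these propositions together with

$$t\ge0,\qquad v\le z,\qquad h-x_0\le y+t.$$

The problem $P_J$ is given by

$$f(x)=x_0,\qquad g(x)=\big(\gamma(u+2t),\ R\,G(x)\big),$$

where $R$ is sufficiently large. It has $2r+4s+6$ constraints. We claim that its value function is

$$w(\theta)=\gamma\min_{z_{S+1}\le z\le z_1}z\,\Pi\Big(\frac{F(z)-\theta}{z}\Big). \tag{11}$$

Denote the right-hand side by $w_0(\theta)$. By (7) and Proposition 3.2, it is the minimum of $\gamma(u+2t)$ subject to $G(x)\le0$ and $x_0\le\theta$. Hence $w\le w_0$.

For the converse, recall Hoffman's bound [9]: the distance from $x$ to a non-empty polyhedron $\{G\le0\}$ is at most a constant times $\|G(x)_+\|_1$. The function $\gamma(u+2t)_+-w_0(x_0)$ is Lipschitz and is nonnegative on this polyhedron. For large $R$ it is therefore at least $-R\|G(x)_+\|_1$ everywhere. Thus $\psi(g(x))\ge w_0(f(x))$, and (11) follows.

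By (11), the function $w$ is $2\gamma$-Lipschitz, and $\rho=h_{S+1}>0$.

For an inner index $i$ define

$$I_i=[h_i-9\varepsilon_i,\ h_i-\varepsilon_i].$$

The number $h_i$ depends only on $J_1,\dots,J_{i-1}$. When these are fixed, the $T$ intervals corresponding to the values of $J_i$ are pairwise disjoint, because $9<16$.

**Proposition 4.1.** *Let $i$ be inner and $\eta\notin I_i$. Then $\eta$ is not exact for $P_J$. If $\eta$ lies to the right of $I_i$, it is an overestimate. Moreover, there is a valid answer which depends only on $\eta$, $i$, $J_1,\dots,J_{i-1}$ and the side of $I_i$ on which $\eta$ lies.*

*Proof.* 1. Let $\eta<h_i-9\varepsilon_i$. Since $\rho\ge h_i-2\varepsilon_i$, we have $\eta+\varepsilon<\rho$. By (5) and the choice of $\gamma$, we have $\theta(\eta)\le\eta+\varepsilon$. Hence $\eta$ is not exact.

Take any $\theta\in[\eta,\eta+\varepsilon]$. Then $\theta\le h_i-8\varepsilon_i=h_i-4\pi_iz_i$. For $z<z_i$ the slopes of $F$ are at most $\pi_i$, and $F(z)\ge h_i-\pi_iz_i$. Therefore

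$$p:=(F(z)-\theta)/z\ge3\pi_i>2^{-2^r}.$$

The function minimized in (11) is continuous and piecewise linear in $z$. Where $p$ lies between nodes $\alpha$ and $2\alpha$, its slope is, by (6),

$$3\alpha F'(z)-2\alpha^2\le\alpha(3\pi_i-p)\le0.$$

Where $p\ge1$, its slope is $2F'(z)-1<0$. So for these $\theta$ the minimum in (11) may be restricted to $z\in[z_i,z_1]$. On this interval $F$ depends only on $J_1,\dots,J_{i-1}$.

These integers and $\eta$ thus determine $\theta(\eta)$ and the largest corresponding minimizer $z$ in (11). Put $x_0=\theta(\eta)$. Represent $(z,F(z))$ as in Proposition 3.2(b), using the first block which contains it. Choose the remaining variables by a fixed selection of minimizers in (7). This point minimizes $M(\cdot,\eta)$, and $g(x)_+=(w(x_0),0,\dots,0)$. The answer has the required form.

2. Let $\eta>h_i-\varepsilon_i=h_{i+1}$, so that $\eta>\rho$. Since $i$ is inner, the vertices $V_{i-1},\dots,V_{i+2}$ belong to one polygon $Q_l$. The chord $V_{i-1}V_{i+2}$ has at $z_{i+1}$ the height

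$$h_i+\tfrac17\varepsilon_{i-1}-\tfrac67(\varepsilon_i+\varepsilon_{i+1})\ge h_i.$$

Hence $(z_{i+1},\min\{\eta,h_i\})\in Q_l$. Represent this point as in Proposition 3.2(b), put $x_0=\eta$, and set the remaining variables to zero. The resulting point is feasible and minimizes $M(\cdot,\eta)$, but it is not optimal for $P_J$. So $\eta$ is not exact, and the answer again has the required form. $\square$

**Theorem 4.1.** *Suppose that a search rule, possibly randomized, takes at most $N$ steps and makes at most $k$ overestimates in expectation, for every problem in $\mathcal L_m$ and every choice of minimizers. Then*

$$N\ge C_1m^3\,2^{C_1\min\{m,\ m^3/(k+1)\}},$$

*where $C_1>0$ is an absolute constant.*

*Proof.* Since $N\ge1$, we may assume that $m$ is large. Take $s=\lfloor m/10\rfloor$ and $r=\lfloor m/4\rfloor$. Then all $P_J$ belong to $\mathcal L_m$, and $T\ge2^{m/5}$. There are $S'=s(s-2)$ inner indices.

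For a given $J$, let $i(\eta)$ be the least inner index with $\eta\notin I_i$, and let $i(\eta)=\infty$ if there is none. When $i(\eta)$ is finite, return the answer of Proposition 4.1 for this index. Every exact parameter has $i(\eta)=\infty$.

1. First let the rule be deterministic. We encode its run on $P_J$ by a word in the letters $0,+,-$. Keep a pointer, initially at the first inner index, and process each parameter $\eta$ as follows.

- If $i(\eta)$ precedes the pointer, write nothing.
- Otherwise write $0$ for each inner index from the pointer up to, but excluding, $i(\eta)$. If $i(\eta)=\infty$, end the word. If not, move the pointer to $i(\eta)$ and write $+$ or $-$ according as $\eta$ is to the right or to the left of $I_{i(\eta)}$.

The word ends no later than the search. It contains exactly $S'$ zeros and ends with a zero.

The word determines $J$. Indeed, suppose that a reader knows the previous answers and all $J_i$ preceding the pointer. The reader can compute the next parameter $\eta$ and test whether $i(\eta)$ precedes the pointer. If it does, the answer is already determined. If it does not, each letter $0$ identifies the next unknown $J_i$, because its possible intervals are disjoint. The following sign then determines the answer by Proposition 4.1.

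We thus have $T^{S'}$ distinct words, none of which is a prefix of another. Let $n_+(J)$ and $n_-(J)$ count the signs in the word of $J$. Each $+$ comes from an overestimate, and each step gives at most one sign.

2. Let $T^{-1/2}\le q\le1/4$. Draw letters $0,+,-$ independently with probabilities $q,q,1-2q$. At most one of our words is a prefix of the resulting sequence. Hence

$$\sum_Jq^{S'+n_+(J)}(1-2q)^{n_-(J)}\le1.$$

Denote averages over $J$ by a bar. Jensen's inequality gives

$$(S'+\bar n_+)\ln(1/q)-\bar n_-\ln(1-2q)\ge S'\ln T.$$

Since $-\ln(1-2q)\le3q$ and $\ln(1/q)\le\frac12\ln T$, we obtain

$$\bar n_+\ln(1/q)+3q\,\bar n_-\ge\Lambda_0:=\tfrac12S'\ln T. \tag{12}$$

This inequality is linear, so it remains true after averaging over the random choices of a randomized rule. In either case $\bar n_+\le k$ and $\bar n_++\bar n_-\le N$.

3. Put $Q=\min\{\sqrt T,\ \exp(\Lambda_0/(2k+2))\}$. If $Q\ge4$, then (12) with $q=1/Q$ gives $N\ge\Lambda_0Q/6$. If $Q<4$, then (12) with $q=1/4$ gives $N\ge\Lambda_0/\ln4\ge\Lambda_0Q/6$. Finally, $\Lambda_0$ is at least a positive constant times $m^3$, and $\sqrt T\ge2^{m/10}$. $\square$

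**Corollary 4.1.** *There is an absolute constant $C>0$ such that $N(m,0)\ge C\,2^{m/2}$.*

*Proof.* For large $m$ take $s=3$ and $r=\lfloor(m-18)/2\rfloor$. The words contain no $+$. The number of letters before the first zero determines $J_2$, so it takes at least $T=\lfloor2^r/36\rfloor$ different values. Some run therefore has at least $T-1$ steps. $\square$

## 5 THE UPPER BOUND

The rules in this section use only the numbers $f(x)$ and $\psi(g(x))$. They stop on receiving a feasible minimizer with $f(x)>\eta$. By Proposition 2.1, such an answer certifies that $\eta$ is exact.

The *faces* of $w$ are its breakpoints and its maximal open intervals of linearity in $(-\infty,\rho)$, ordered from left to right. We assign to each face a *code* in $\mathbb R\times\mathbb R_+$. A breakpoint $\zeta$ has the code $(\zeta,0)$. An interval on which $w(\theta)=\sigma(\zeta-\theta)$ has the code $(\zeta,\sigma)$. For $\kappa=(\zeta,\sigma)$ put

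$$\eta^+(\kappa)=\zeta-\tfrac12(\sigma/\beta)^{1/(\beta-1)}.$$

**Proposition 5.1.** *If a face has the code $\kappa$, then $\eta^+(\kappa)<\rho$. For every $\eta\in[\eta^+(\kappa),\rho)$ the point $\theta(\eta)$ lies to the right of this face.*

*Proof.* For a breakpoint this follows from $\theta(\eta)>\eta$. For an interval, convexity gives $\zeta\le\rho$, and the interval lies to the left of $\zeta$. If $\theta(\eta)$ were in this interval or to its left, (5) would give

$$\theta(\eta)\ge\eta+(\sigma/\beta)^{1/(\beta-1)}>\zeta,$$

a contradiction. $\square$

Suppose that $\eta<\rho$ is not exact. The answer reveals $\theta=\theta(\eta)$, $w(\theta)$ and $\sigma=\beta(\theta-\eta)^{\beta-1}$. The face containing $\theta$ has one of the two codes

$$(\theta,0),\qquad(\theta+w(\theta)/\sigma,\ \sigma). \tag{13}$$

We next express codes through the coefficients of the problem. Since the problem is solvable, $f$ vanishes on $\ker A$. We may restrict $x$ to a complement of this kernel and add zero rows and columns without changing $w$. So we may assume that $A$ is an $m\times m$ matrix. The data $(A,b,a)$ then form a point $\mathbf d\in\mathbb R^D$, where $D=m^2+2m$.

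**Proposition 5.2.** *There is a family $\mathcal F$, depending only on $m$, of fewer than $B=2^{6m+3}$ triples $(P_0,P_1,P_2)$ of real polynomials in $D$ variables, of degree at most $d=2m+3$, with the following property. For every problem in $\mathcal L_m$, each face has a code of the form*

$$\big(P_1(\mathbf d)/P_0(\mathbf d),\ P_2(\mathbf d)/P_0(\mathbf d)\big),\qquad P_0(\mathbf d)\ne0,$$

*for some triple in $\mathcal F$. The number of faces is at most $2^{3m+2}$.*

*Proof.* The feasible set in (4) is a polytope in $\mathbb R^{m+1}$ given by $3m+1$ equations and inequalities. Each linear piece of $w$ comes from a vertex, hence from a nonsingular square subsystem. There are at most $2^{3m+1}$ subsystems, which bounds the number of faces.

By Cramer's rule the piece has the form $(U-V\theta)/W$. Here $U,V,W$ are polynomials in the data which depend only on the subsystem, and their degrees are at most $m+2$, $m+1$, $m+1$. For an interval take the triple $(VW,UW,V^2)$. For a breakpoint between two pieces take $(VW'-V'W,\ UW'-U'W,\ 0)$. The first entry is nonzero at $\mathbf d$, because the slopes are nonzero and adjacent slopes differ. There are at most $2^{3m+1}+2^{6m+2}<B$ such triples. $\square$

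We use the following form of Bézout's inequality (see [8]). Let $Z\subset\mathbb C^D$ be an irreducible algebraic variety, and let $P$ be a polynomial of degree at most $d$ which does not vanish identically on $Z$. Then the irreducible components of $Z\cap\{P=0\}$ have dimension $\dim Z-1$, and their degrees sum to at most $d\deg Z$.

Call a triple *constant on $Z$ with value* $\kappa\in\mathbb R\times\mathbb R_+$ if $P_0$ does not vanish identically on $Z$, whereas $P_1-\kappa_1P_0$ and $P_2-\kappa_2P_0$ do. A triple has at most one such value. Let $H(Z)$ consist of zero and the numbers $\eta^+(\kappa)$ for all such values of triples in $\mathcal F$. Then $|H(Z)|\le B$.

**Theorem 5.1.** *Put $\Lambda=(D+1)\ln(4dB^2)$, so that $\Lambda=O(m^3)$. Then*

$$N(m,k)\le\min\Big\{2^{3m+2}+1,\ \ 7\Lambda\exp\frac{\Lambda}{k+1}\Big\}.$$

*Proof.* 1. For the first bound start at $\eta=0$. After an inexact step choose the larger value of $\eta^+$ on the two pairs (13). Both values are below $\rho$, since $\theta<\rho$ and, by convexity, $\theta+w(\theta)/\sigma\le\rho$. By Proposition 5.1 each step passes at least one face. No overestimate occurs.

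2. For the second bound put $q=\frac12\exp(-\Lambda/(k+1))$. The rule keeps a finite list of weighted *hypotheses* $(Z,e)$, where $Z\subset\mathbb C^D$ is irreducible and $e\in H(Z)$. Initially it lists all $(\mathbb C^D,e)$ with $e\in H(\mathbb C^D)$, each with weight $1/B$.

At each step choose the least $\eta$ such that the hypotheses with $e\le\eta$ carry at least the fraction $q$ of the total weight, and minimize $M(\cdot,\eta)$. Unless the rule stops, the answer shows which of the following cases holds.

(i) $\eta\ge\rho$. Delete all hypotheses with $e\ge\eta$. The total weight is multiplied by at most $q$.

(ii) $\eta<\rho$ and $\eta$ is not exact. Replace every hypothesis $(Z,e)$ with $e\le\eta$ as follows. For each triple in $\mathcal F$ and each of the two pairs $\kappa$ in (13), select one of the polynomials $P_i-\kappa_iP_0$, $i=1,2$, which does not vanish identically on $Z$, if there is one. For every irreducible component $Z'$ of its zero set in $Z$ and every $e'\in H(Z')$, add $(Z',e')$. Its weight is that of $(Z,e)$ multiplied by

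$$\frac{\deg Z'}{4dB^2\deg Z}. \tag{14}$$

By Bézout's inequality the replacements carry at most half of the weight replaced. So the total weight is multiplied by at most $1-q/2$.

3. We show that the list never becomes empty. For each face of the actual problem fix a triple as in Proposition 5.2. Call $(Z,e)$ *correct* if $\mathbf d\in Z$ and $e=\eta^+(\kappa)$, where $\kappa$ is the code of the rightmost face whose triple is constant on $Z$. If there is no such face, we require $e=0$ instead.

If the triple of a face is constant on a variety containing $\mathbf d$, its value is the code of that face. Hence for every irreducible $Z\ni\mathbf d$ some $e\in H(Z)$ gives a correct hypothesis. In particular, the initial list contains one.

A correct hypothesis has $e<\rho$, so it survives case (i). Suppose that it is replaced in case (ii). By Proposition 5.1 and the definition of correctness, the triple of the face containing $\theta(\eta)$ is not constant on $Z$. The code $\kappa$ of this face is one of the pairs (13), and $P_0(\mathbf d)\ne0$. For this triple and this $\kappa$ the rule therefore selects a polynomial, and that polynomial vanishes at $\mathbf d$. Some component $Z'$ contains $\mathbf d$, so one of the replacements is correct.

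4. Every replacement lowers the dimension by one, and the degrees in (14) telescope. Thus every hypothesis has weight at least

$$B^{-1}(4dB^2)^{-D}\ge\exp(-\Lambda).$$

The initial total weight is at most one. After $n_1$ steps of type (i) and $n_2$ steps of type (ii) we must therefore have

$$n_1\ln(1/q)+n_2q/2\le\Lambda.$$

It follows that $n_1<k+1$, $n_1\le2\Lambda$ and $n_2\le4\Lambda\exp(\Lambda/(k+1))$. Adding the final step gives the bound. $\square$

Theorems 4.1 and 5.1 prove (3). In particular, a polynomial number of minimizations is possible exactly when $k=\Omega(m^3/\ln m)$.

**Remark 5.1.** The second rule manipulates exponentially long lists of varieties. Theorem 5.1 shows that the lower bound cannot be improved beyond its constants in the model of Definition 2.1. It does not provide a strongly polynomial algorithm for linear programming.

## 6 THE TANGENT RULE AND THE LP-NEWTON METHOD

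We finish with the Euclidean auxiliary function

$$M_2(x,\eta)=(f(x)-\eta)^2+\|g(x)_+\|_2^2,$$

minimized over a closed convex set $X$. Given $\eta<\rho$ and a minimizer $x$, the *tangent rule* chooses

$$\eta'=\eta+\frac{M_2(x,\eta)}{f(x)-\eta}. \tag{15}$$

This is a Newton step for the convex function $\eta\mapsto\min_{x\in X}M_2(x,\eta)^{1/2}$. Indeed, the smooth function $M_2(x,\cdot)^{1/2}$ touches it from above at $\eta$, so their derivatives there agree.

In minimization form, the LP-Newton method [5] is the case where $X$ is a box, the constraints are equations $Ax=b$ with violation $\|Ax-b\|_2$, and the first estimate is $\min_Xf$. Each minimization projects $(b,\eta)$ onto the zonotope $\{(Ax,f(x)):x\in X\}$.

**Theorem 6.1.** *For every $r\ge3$, the rule (15) needs more than $2^r/6$ steps to reach $\rho$ on each of the following:*

(a) *a linear program with $X=\mathbb R^{r+2}$ and $2r+4$ inequalities, starting from $\rho-1$;*

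(b) *a linear program with $2r+3$ variables in a box and $r+2$ equations, starting as in the LP-Newton method.*

*Proof.* Take the inequalities of Proposition 3.1 together with $v\le1$, and call them structural constraints. Let $f=-y=-\lambda_1-\lambda_2$. For (a), multiply the structural constraints by a large number $R$ and add $u\le0$.

For (b), note that $r+2$ of the structural constraints say that the variables are nonnegative. Turn the other $r+1$ into equations by nonnegative slack variables. Multiply these equations by $R$ and add $u=0$. Impose the upper bounds $\lambda_1,\lambda_2\le1/2$, and redundant upper bounds on the other variables.

In both cases $\rho=0$ and the first estimate is $-1$. Put

$$\Phi(\delta)=\min_{x\in X}M_2(x,-\delta)^{1/2}.$$

We claim that, for large $R$,

$$\delta^2/5\le\Phi(\delta)\le2\delta^2\qquad(2^{-2^r}\le\delta\le1). \tag{16}$$

If $\delta\le1/2$, the structural constraints admit a point of $X$ with $y=\delta$ and $u=\Pi(\delta)$, and the upper bound follows from (6). If $\delta\ge1/2$, the point with $y=u=0$ gives $\Phi(\delta)\le\delta\le2\delta^2$.

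The structural constraints imply $u\ge y^2$. Considering separately $y\le\delta/2$ and $y\ge\delta/2$, we see that they imply

$$\big((\delta-y)^2+u^2\big)^{1/2}\ge\delta^2/4.$$

A minimizer violates the unscaled structural constraints by at most $\Phi(\delta)/R$. Hoffman's bound therefore gives $\delta^2/4\le(1+C/R)\Phi(\delta)$, with $C$ independent of $R$ and $\delta$. This proves (16) for $R\ge4C$.

Now let $32\cdot2^{-2^r}\le\delta\le1$, and let $\delta'\in[0,\delta)$ be the next gap. It is the zero of the tangent to $\Phi$ at $\delta$. If $\delta'\le\delta/64$, then convexity and (16) give

$$\frac{\delta^2}{512}\ge\Phi(\delta/32)\ge\Phi(\delta)\,\frac{\delta/32-\delta'}{\delta-\delta'}\ge\frac{\Phi(\delta)}{64}\ge\frac{\delta^2}{320},$$

a contradiction. Hence $\delta'>\delta/64$. By induction, the gap after $j$ steps is at least $64^{-j}$ whenever $6j\le2^r+1$. $\square$
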